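# Saturation of Thresholded Spectral Algorithms in the Uniform Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thresholded spectral algorithms apply a filter function and soft thresholding to the coefficients of empirical features. For regularity $r>1/2$, the $L^2$ learning rate proved for them by Guo, Xiang, Guo and Zhou has the exponent that is minimax for uniform approximation with Sobolev kernels. For Sobolev kernels on the circle with uniform inputs, we find the exact range of $L^q$ norms in which the exponents of this rate and of the accompanying sparsity can both be kept. With a threshold fixed in advance, the range ends at an explicit finite $q$. Adding Gaussian noise to the outputs enlarges it. The range is then governed by a qualification of the thresholding function, which is $1/2$ for soft thresholding, $1$ for the garrote and $3/2$ for SCAD. No shrinkage rule passes the limit $3/2$, even if the rule, the threshold and a monotone filter are chosen from the data. With the added noise, a slightly overshooting rule attains the minimax uniform rate up to logarithms.

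**Key words and phrases.** Learning theory; thresholded spectral algorithm; saturation; uniform convergence; lower bound.

**AMS Subject Classification Numbers.** 68T05, 62G08, 41A25.

## 1 Introduction and Main Results

Let $X$ be a compact subset of a Euclidean space, and let $\rho$ be a probability measure on $X\times[-M,M]$ with marginal $\rho_X$ and regression function $f_\rho$. We learn $f_\rho$ from an independent sample $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ in the reproducing kernel Hilbert space $\mathcal H_K$ of a Mercer kernel $K$. Write $\kappa=\max\{1,\sup_x\sqrt{K(x,x)}\}$, $K_x=K(x,\cdot)$ and
$$L_Kf=\int_Xf(x)K_x\,d\rho_X,\qquad L_K^{\mathbf x}f=\frac1m\sum_{j=1}^mf(x_j)K_{x_j}.$$
The *empirical features* are an orthonormal basis $\{\psi_i\}$ of $\mathcal H_K$ consisting of eigenfunctions of $L_K^{\mathbf x}$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$.

Spectral algorithms regularize $L_K^{\mathbf x}$ by a filter function. Their rates stop improving once the regularity of $f_\rho$ exceeds the qualification of the filter, an effect known as saturation [1]. For these linear methods, rates in norms stronger than $L^2$ are available [5, 19].

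A second line of work obtains sparsity by thresholding coefficients of empirical features [8, 9, 15]. Guo, Xiang, Guo and Zhou [10] combined the two approaches. Suppose that the eigenvalues of $L_K$ decay like $i^{-\alpha}$ with $\alpha>1$, and that
$$f_\rho=L_K^ru_\rho,\qquad\|u_\rho\|_K\le1,\qquad r>\tfrac12.\tag{1}$$
Put
$$A=\alpha(2r+1),\qquad p=m^{1/A},\qquad\theta=\frac12-\frac1{2A}.$$
Theorem 1.5 of [10] states that, for a filter of sufficient qualification, about $p$ coefficients survive the threshold and the $L^2$ error is $m^{-\theta}$ up to logarithms.

For Sobolev kernels, $m^{-\theta}$ is also the minimax rate in the *uniform* norm, up to logarithms. This suggests that the theorem might hold in that much stronger norm. We show that it does not, and we determine how far it extends. The bounds in [8, 9, 10, 15] are in Hilbert norms, and we know of no earlier sharp $L^q$ bounds with $q>2$ for these algorithms.

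**Definition 1.1** (Filter function). *A family $g_\lambda:[0,\kappa^2]\to\mathbb R$ is a filter function if, for some constant $b$ and all $\sigma,\lambda\in(0,\kappa^2]$,*
$$|\sigma g_\lambda(\sigma)|\le b,\qquad|1-\sigma g_\lambda(\sigma)|\le b\sqrt{\lambda/\sigma}.$$
*It is monotone if $\sigma g_\lambda(\sigma)$ is nondecreasing in $\sigma$ with values in $[0,1]$.*

This includes every filter of [10]. Tikhonov regularization, its iterates and spectral cut-off are monotone; see [12] for other examples.

**Definition 1.2** (Thresholding function). *A thresholding function is an odd Borel function $G$ vanishing on $[-1,1]$. Its residual is $R(u)=u-G(u)$, and its smoothed residual is $R_s(v)=\mathbb E R(v+s\xi)$ with $\xi\sim N(0,1)$. We say that $G$*

- *is a shrinkage rule if $G(u)/u$ is nondecreasing, left-continuous and at most $1$ on $(0,\infty)$;*
- *is regular if $R$ is bounded and $G$ is a difference of two convex Lipschitz functions;*
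- *has qualification $\nu\ge\frac12$ if $\sup_v|R_s(v)|\le Cs^{1-2\nu}$ for all $s\ge1$.*

For $u\ge1$, soft thresholding has $R(u)=1$, the garrote [6] has $R(u)=1/u$, and firm thresholding [7] has $R(u)=(2-u)_+$. These three and SCAD [4] are regular shrinkage rules. Hard thresholding is a shrinkage rule but is not regular.

**Definition 1.3** (Thresholded spectral algorithm). *Fix $\tau\ge0$, and let $\xi_j$ be independent standard normal variables, independent of $\mathbf z$. For $\gamma>0$ set*
$$w_i=\frac1m\sum_{j=1}^m(y_j+\tau\xi_j)\psi_i(x_j),\qquad f_{\mathbf z}=\sum_ig_\lambda(\sigma_i)\,\gamma G(w_i/\gamma)\,\psi_i.$$
*The number of features passing the threshold is $S(\gamma)=\#\{i:|w_i|>\gamma\}$.*

The algorithm of [10] is the case of soft thresholding with $\tau=0$; our $\gamma$ is half of theirs. Adding noise before a nonlinearity is called dithering in signal processing [14].

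Let $\mathcal P$ be the class of all $\rho$ on $X\times[-M,M]$ that have a given marginal and satisfy (1). For $2\le q\le\infty$, let $\|\cdot\|_q$ be the norm of $L^q_{\rho_X}$, with the supremum norm for $q=\infty$. Our lower bounds concern the periodic Sobolev kernel
$$K(x,x')=\sum_{n\in\mathbb Z}\omega_ne_n(x-x'),\quad\omega_n=(1+|n|)^{-\alpha},\quad e_n(x)=e^{\sqrt{-1}\,nx},\quad\rho_X\text{ uniform on }\mathbb R/2\pi\mathbb Z.\tag{2}$$

Call $q$ *attainable* if there are a monotone filter and deterministic parameters $\lambda_m,\gamma_m$ such that
$$S(\gamma_m)\le m^{1/A+o(1)}\qquad\text{and}\qquad\|f_{\mathbf z}-f_\rho\|_q\le m^{-\theta+o(1)}$$
with probability tending to one, uniformly over $\mathcal P$.

**Theorem 1.4.** *Assume (2) with $\alpha>1$, and let $r>\frac12$ and $2\le q\le\infty$.*

*(a) Let $\tau=0$. For every regular $G$, the exponent $q$ is attainable if and only if*
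$$q\le\frac{2(A+\alpha)}{A-1}.$$

*(b) Let $\tau>0$. Take $\nu=\frac12$ for soft thresholding, $\nu=1$ for the garrote, and $\nu=\frac32$ for firm or SCAD thresholding. Then $q$ is attainable if and only if*
$$\frac2q\ge\frac{A-1-2\alpha\nu}{A}.$$
*If this inequality fails for $\nu=\frac32$, then $q$ is attainable for no shrinkage rule.*

*(c) Let $\tau>0$. There is a piecewise linear thresholding function, as close as we wish to firm thresholding, for which $q=\infty$ is attainable.*

Thus soft thresholding never reaches the uniform norm, and no shrinkage rule reaches it when $r>1+\frac1{2\alpha}$. For $\alpha=2$ and $r=3/2$ we have $\theta=7/16$ and the following values. The last column is the best exponent of $1/m$ in the uniform error at sparsity $m^{1/A+o(1)}$.

| Thresholding function | Largest attainable $q$ | Uniform exponent |
|---|---|---|
| any regular function, $\tau=0$ | $20/7$ | $35/88$ |
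| soft, $\tau>0$ | $16/5$ | $29/72$ |
| garrote, $\tau>0$ | $16/3$ | $5/12$ |
| firm or SCAD, $\tau>0$ | $16$ | $31/72$ |
| the function in (c), $\tau>0$ | $\infty$ | $7/16$ |

Theorem 1.4 follows from three results for a general sparsity budget $N$. Write
$$k=m^{1/(A+1)},\qquad B=A-1+\frac2q,\qquad\chi_0=\frac{\alpha B}{A+\alpha+1},\qquad\mathcal E(\chi)=k^{-B/2}\Big(\frac kN\Big)^{\chi/2}.$$
For $\nu\in\{\frac12,1\}$, let $\mathcal G_\nu$ be the set of shrinkage rules with $R(u)\ge u^{1-2\nu}$ for $u\ge1$. Let $\mathcal G_{3/2}$ be the set of all shrinkage rules.

**Theorem 1.5.** *Assume (2). Let $r>\frac12$, let $\nu\in\{\frac12,1,\frac32\}$ satisfy $\nu<r+\frac12$, and let $k\le N\le m^{1/A+o(1)}$. If $\tau>0$, there are $c>0$ and $\rho=\rho_m\in\mathcal P$ such that, with probability tending to one,*
$$\|f_{\mathbf z}-f_\rho\|_q\ge c\,\mathcal E(2\alpha\nu)$$
*simultaneously for all $q\in[2,\infty]$, all monotone filters, all $\lambda$, all $G\in\mathcal G_\nu$ and all $\gamma$ with $S(\gamma)\le N$. If $\tau=0$, the same holds with $c$ replaced by $c/\sqrt{\log m}$.*

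Since the bound is simultaneous, it covers cross-validation and even tuning by an oracle. Without dithering, a threshold fixed in advance does worse.

**Theorem 1.6.** *Assume (2), and let $r>\frac12$, $\tau=0$ and $k\le N\le m^{1/A+o(1)}$. Let $\gamma=\gamma_m$ be deterministic, and suppose that $S(\gamma)\le N$ with confidence $9/10$ for every $\rho\in\mathcal P$. Then there are $c>0$ and $\rho=\rho_m\in\mathcal P$ such that, with probability tending to one, every filter and every thresholding function give*
$$\|f_{\mathbf z}-f_\rho\|_q\ge c\,\mathcal E(\chi_0),\qquad\forall q\in[2,\infty].$$

The upper bounds hold for more kernels. We assume that $x\mapsto K_x\in\mathcal H_K$ is Hölder continuous and that, for some $\alpha>1$ and $D>0$,
$$\|f\|_\infty^2\le Dt^{-1/\alpha}\big(\|f\|_2^2+t\|f\|_K^2\big),\qquad\forall f\in\mathcal H_K,\ t>0.\tag{3}$$
These conditions hold for Sobolev spaces of order $\alpha d/2$ on bounded Lipschitz domains in $\mathbb R^d$, when $\rho_X$ has a density bounded below. They hold for (2) as well; there (3) follows from $\sum_n\omega_n/(\omega_n+t)\le Ct^{-1/\alpha}$.

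**Theorem 1.7.** *Assume these two conditions, and let $r>\frac12$ and $k\le N\le p$. Take any filter function with $0<\lambda\le1/m$, a regular $G$ of qualification $\nu$, and $\gamma=(mN^\alpha)^{-1/2}$. Put $\chi=\chi_0$ if $\tau=0$, and $\chi=\min\{B,2\alpha\nu\}$ if $\tau>0$. Then for $m\ge m_0$ and every $\rho\in\mathcal P$, with confidence $1-1/m$ we have $S(\gamma)\le CN\log m$ and*
$$\|f_{\mathbf z}-f_\rho\|_q\le C(\log m)^2\Big(\sqrt{N/m}+\mathcal E(\chi)\Big),\qquad\forall q\in[2,\infty].$$
*If $N=p$, then moreover $|w_i|\le\gamma$ for all $i>Cp\log m$. The constants $C$ and $m_0$ do not depend on $m$, $N$, $q$ or $\rho\in\mathcal P$.*

**Remark 1.8.** For $q=\infty$ we have $\mathcal E(\chi)\ge N^{-(A-1)/2}\ge\sqrt{N/m}$. Hence, for the kernel (2), the upper and lower bounds agree up to logarithms at every budget $N\in[k,p]$. This holds for regular $G$ with $\tau=0$ and a deterministic threshold, and for the rules of Theorem 1.4(b) when $2\alpha\nu\le A-1$.

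The lower bounds concern sparsity produced by the threshold, as in [10]. They do not apply to spectral cut-off with a negligible threshold, where the filter produces the sparsity.

**Remark 1.9.** The term qualification has the following explanation. Put $\mu=N^{-\alpha}$. With dithering, the noise in $w_i$ is $s\asymp\sqrt{\sigma_i/\mu}$ times the threshold. Thresholding multiplies the mean of a weak coefficient by about $1-R_s'(0)$, and $|R_s'(0)|\le C(\mu/\sigma_i)^\nu$. This is the defining inequality of a filter of qualification $\nu$. The resulting biases of many weak coefficients can add up at one point.

Several ideas come from elsewhere. Gaussian means of thresholding rules were computed by Bruce and Gao [2]. Theorem 1.6 adapts the type of example by which Temlyakov [16] showed that greedy trigonometric approximation loses a power in $L^q$. The use of vanishing moments is borrowed from higher-order kernels in density estimation [17]. Proposition 3.4 uses the relative-rank perturbation argument of Jirak and Wahl [11].

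Section 2 bounds the sparsity and separates the thresholding error from the other errors. Section 3 develops upper and lower estimates for the thresholding error. Section 4 proves the four theorems.

## 2 Error Decomposition

From now on $m$ is large, and $c,C$ denote positive constants independent of $m$, $N$, $q$ and $\rho\in\mathcal P$. We abbreviate $L=L_K$ and $T=L_K^{\mathbf x}$, and put
$$d_i=\langle f_\rho,\psi_i\rangle_K,\qquad\mu=N^{-\alpha},\qquad J_0=\frac{\sqrt m}{\log^2m},\qquad t_0=J_0^{-\alpha},\qquad\beta=\frac12-\frac1\alpha\Big(\frac12-\frac1q\Big).$$
Then $\alpha(r+\beta)=B/2$. Since $A>2\alpha>2$, every budget $N$ above is smaller than $J_0$ by a power of $m$.

### 2.1 Estimates for the empirical operator

**Lemma 2.1.** *There is a set $U_1\subset X^m$ of measure at least $1-m^{-2}$ on which*
$$\|(L+t_0)^{-1/2}(T-L)(L+t_0)^{-1/2}\|\le Cm^{-1/4},\qquad\|T-L\|_{\mathsf{HS}}\le C\sqrt{\log m/m}.\tag{4}$$
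*On $U_1$, for all $t\ge t_0$ and $x\in X$,*
$$\tfrac12(L+t)\le T+t\le\tfrac32(L+t),\qquad\sum_i\frac{\psi_i(x)^2}{\sigma_i+t}\le2Dt^{-1/\alpha},\qquad\#\{i:\sigma_i>t\}\le4Dt^{-1/\alpha}.\tag{5}$$

*Proof.* We use the operator Bernstein inequality in the form given in the appendix of [5]. Let $Y_j$ be i.i.d. self-adjoint Hilbert–Schmidt operators with $\|Y_j\|\le b_0$ and $\mathbb EY_j^2\le V$. For $s\ge1$, with probability at least $1-2e^{-s}$,
$$\Big\|\frac1m\sum_jY_j-\mathbb EY_1\Big\|\le C\Big(\frac{b_0s\ell}m+\sqrt{\frac{\|V\|s\ell}m}\Big),\qquad\ell=\log\frac{2e\operatorname{tr}V}{\|V\|}.$$
Condition (3) says that $\|(L+t)^{-1/2}K_x\|_K^2\le Dt^{-1/\alpha}$. Integrating in $x$ gives $\operatorname{tr}L(L+t)^{-1}\le Dt^{-1/\alpha}$.

Take $Y_j=h_j\otimes h_j$ with $h_j=(L+t_0)^{-1/2}K_{x_j}$, and take $b_0=DJ_0$, $V=DJ_0L(L+t_0)^{-1}$ and $s=3\log m$. This gives the first bound in (4). The second is Hoeffding's inequality in Hilbert space [13].

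The first part of (5) follows from (4). The second follows from the first by inverting the operators. For the third, note that $\sigma_i=\frac1m\sum_j\psi_i(x_j)^2$, so the second part gives $\sum_i\sigma_i/(\sigma_i+t)\le2Dt^{-1/\alpha}$. □

Let $P_t$ be the orthogonal projection onto the closed span of $\{\psi_i:\sigma_i\le t\}$.

**Lemma 2.2.** *On $U_1$ we have*
$$\|P_th\|_q\le Ct^\beta\|P_th\|_K\quad(h\in\mathcal H_K,\ t\ge t_0),\qquad\|P_tf_\rho\|_K\le Ct^r\quad(t\ge p^{-\alpha}).\tag{6}$$

*Proof.* Let $h=P_th$. By (5), $\|h\|_2^2+t\|h\|_K^2\le4t\|h\|_K^2$. Combine this with (3) and $\|h\|_q\le\|h\|_2^{2/q}\|h\|_\infty^{1-2/q}$ to get the first bound.

Now let $t\ge p^{-\alpha}=m^{-1/(2r+1)}$. Since $r>\frac12$, (4) gives $\|T-L\|_{\mathsf{HS}}\le\min\{t,t^r\}$.

If $r\le1$, we use $\|(T+t)^{-1}(L+t)\|\le2$ and the Cordes inequality $\|S_1^rS_2^r\|\le\|S_1S_2\|^r$ for positive operators. They give $\|P_tL^r\|\le(4t)^r$.

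If $r>1$, the function $\sigma^r$ is Lipschitz on $[0,\kappa^2]$. Hence $\|L^r-T^r\|_{\mathsf{HS}}\le r\kappa^{2r-2}\|L-T\|_{\mathsf{HS}}$, and $\|P_tL^r\|\le Ct^r$. □

Splitting the spectrum into $O(\log m)$ dyadic blocks, we obtain for $t_1\ge t_0$
$$\Big\|\sum_{\sigma_i>t_1}h_i\psi_i\Big\|_q\le C\log m\;\max_{t=2t_1,4t_1,\dots}\;t^\beta\Big(\sum_{t/2<\sigma_i\le t}h_i^2\Big)^{1/2}.\tag{7}$$

### 2.2 Analysis for sparsity

Condition on $\mathbf x\in U_1$. In the rest of this section we work under the assumptions of Theorem 1.7, so $\gamma=\sqrt{\mu/m}$.

If $\sigma_i=0$, then $w_i=0$. For $\sigma_i>0$, the vectors $\mathbf u_i=(\psi_i(x_j)/\sqrt{m\sigma_i})_{j=1}^m$ are orthonormal in $\mathbb R^m$. With $\varepsilon_j=y_j-f_\rho(x_j)$ we have
$$w_i=\sigma_id_i+\sqrt{\sigma_i/m}\;\zeta_i,\qquad\zeta_i=\mathbf u_i\cdot(\boldsymbol\varepsilon+\tau\boldsymbol\xi).\tag{8}$$
The $\varepsilon_j$ are independent, centered and bounded by $2M$. So the event $\Omega=\{\max_i|\zeta_i|\le C_1\sqrt{\log m}\}$ has probability at least $1-m^{-2}$ for a suitable $C_1\ge1$. Put
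$$\mu_0=\frac{\mu}{4C_1^2\log m},\qquad N_0=\mu_0^{-1/\alpha}\le CN\log m,\qquad\mathcal I=\{i:\sigma_i>\mu_0\}.$$
Then $N_0\le J_0$ and $|\mathcal I|\le4DN_0$. On $\Omega$, the noise in $w_i$ is at most $\gamma/2$ for $i\notin\mathcal I$. Therefore
$$i\notin\mathcal I,\ |w_i|>\gamma\quad\Longrightarrow\quad\sigma_i|d_i|>\gamma/2,\quad|w_i|\le2\sigma_i|d_i|.\tag{9}$$

**Proposition 2.3.** *On $\Omega$ we have $S(\gamma)\le CN\log m$. If $N=p$, only indices in $\mathcal I$ pass the threshold.*

*Proof.* By (9) and (6), the number of passing indices outside $\mathcal I$ is at most
$$4\gamma^{-2}\mu^2\|P_\mu f_\rho\|_K^2\le CmN^{-A}\le CN.$$
If $N=p$, then $\gamma=\mu^{r+1}$. For $i\notin\mathcal I$ we then have $\sigma_i|d_i|\le C\mu_0\mu^r\le\gamma/2$, and (9) applies. □

### 2.3 Decomposition for error

Write $g_i=g_\lambda(\sigma_i)$ and $c_i=g_i\gamma G(w_i/\gamma)$. Let $\tau_i^2\in[\tau^2,\tau^2+M^2]$ be the variance of $\zeta_i$, and put
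$$v_i=\sigma_id_i/\gamma,\qquad s_i=\tau_i\sqrt{\sigma_i/m}\,/\gamma.\tag{10}$$
Then $f_{\mathbf z}-f_\rho=I_1+I_2+I_3-I_4$, where
$$I_1=\sum_{i\notin\mathcal I}(c_i-d_i)\psi_i,\qquad I_2=\sum_{i\in\mathcal I}(c_i-\mathbb Ec_i)\psi_i,\qquad I_4=\sum_{i\in\mathcal I}g_i\gamma R_{s_i}(v_i)\psi_i,$$
$$I_3=\sum_{i\in\mathcal I}\Big[(\sigma_ig_i-1)d_i+g_i\gamma\big(R_{s_i}(v_i)-\mathbb ER(w_i/\gamma)\big)\Big]\psi_i.$$
We call $I_4$ the thresholding error.

**Proposition 2.4.** *With conditional probability at least $1-2m^{-2}$, the event $\Omega$ occurs and*
$$\|I_1+I_2+I_3\|_q\le CN^{-B/2}+C(\log m)^2\sqrt{N/m},\qquad\forall q\in[2,\infty].$$

*Proof.* Since $G$ is Lipschitz, $|c_i|\le C|w_i|/\sigma_i$. By (9), $|c_i|\le C|d_i|$ for $i\notin\mathcal I$. Hence (6) gives $\|I_1\|_q\le C\mu^{\beta+r}=CN^{-B/2}$.

To bound $I_2$, fix $x$ and consider
$$\Phi(\mathbf e)=\sum_{i\in\mathcal I}g_i\psi_i(x)\,\gamma G\Big(\big(\sigma_id_i+\sqrt{\sigma_i/m}\;\mathbf u_i\cdot\mathbf e\big)/\gamma\Big),\qquad\mathbf e\in\mathbb R^m.$$
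Write $G$ as a difference of convex Lipschitz functions, and group the terms by the sign of $g_i\psi_i(x)$. This expresses $\Phi$ as a difference of two convex functions. By the orthonormality of the $\mathbf u_i$ and by (5), their Lipschitz constants are at most
$$C\Big(\frac1m\sum_{i\in\mathcal I}\frac{\psi_i(x)^2}{\sigma_i}\Big)^{1/2}\le C\sqrt{N_0/m}.$$

A convex $1$-Lipschitz function of independent variables bounded by $1$ deviates from its mean by more than $s$ with probability at most $2e^{-cs^2}$. The same holds for a $1$-Lipschitz function of a standard Gaussian vector [18, Section 5.2]. Applying these facts in $\boldsymbol\varepsilon$ and then in $\boldsymbol\xi$, we get
$$\mathbb P\big(|I_2(x)|>s\sqrt{N_0/m}\big)\le Ce^{-cs^2}.$$

By Hölder continuity, $\{K_x\}$ has an $m^{-1/2}$-net of size $m^C$. On $\Omega$ we have $|c_i|+\mathbb E|c_i|\le C$ for $i\in\mathcal I$, because $m\mu_0\ge\log m$. Thus $\|I_2\|_K\le C\sqrt{N_0}$ on $\Omega$. A union bound over the net gives $\|I_2\|_\infty\le C\sqrt{N_0\log m/m}$ on $\Omega$, outside an event of probability $m^{-2}$.

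For $I_3$ we use a normal approximation [3, Chapter 3]. If $W$ is a sum of independent centered variables bounded by $\delta$, and $W'$ is centered normal with the same variance, then $|\mathbb Eh(W)-\mathbb Eh(W')|\le C\delta$ for every $1$-Lipschitz $h$.

By (6) with $q=\infty$ and $t=\sigma_i$, the entries of $\mathbf u_i$ are at most $C\sqrt{N_0/m}$ for $i\in\mathcal I$. Since $R$ is Lipschitz and $\lambda\le1/m$, the $i$th coefficient of $I_3$ is at most
$$C(m\sigma_i)^{-1/2}\big(|d_i|+\sqrt{N_0/m}\big).$$
Moreover $\sum_{i\in\mathcal I}(d_i^2+N_0/m)\le C$, because $N_0\le\sqrt m$. So (7) with $t_1=\mu_0$ gives
$$\|I_3\|_q\le Cm^{-1/2}\mu_0^{\beta-1/2}\log m\le C\sqrt{N_0/m}\,\log m.\qquad\square$$

## 3 Analysis of the Thresholding Error

### 3.1 Smoothed residuals

Let $\varphi_s$ be the density of $N(0,s^2)$, so that $R_s=R*\varphi_s$.

**Lemma 3.1.** *Every regular $G$ has qualification $\frac12$. The garrote has qualification $1$, and firm and SCAD thresholding have qualification $\frac32$. For each $n\in\mathbb N$, there are regular piecewise linear thresholding functions of qualification $n+\frac32$ that are arbitrarily close to firm thresholding in the uniform norm.*

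*Proof.* The first claim holds because $R$ is bounded. For the garrote, $R$ is odd and $|R(u)|\le1/|u|$. Hence
$$|R_s(sv)|\le\frac1s\int_0^\infty|\varphi_1(v-u)-\varphi_1(v+u)|\,\frac{du}u\le\frac{2\|\varphi_1'\|_\infty+2}s.$$

Next suppose that $R$ is bounded and compactly supported, with vanishing moments of orders $0,\dots,2n$. Taylor's formula gives $\|R_s\|_\infty\le C\|\varphi_s^{(2n+1)}\|_\infty\le Cs^{-2n-2}$, which is qualification $n+\frac32$. Even moments vanish because $R$ is odd, so the case $n=0$ covers firm and SCAD thresholding.

For $n\ge1$, let $R^0$ be the firm residual, and let $W$ be the odd function equal to $(1-|u-3|)_+$ for $u\ge0$. For $\Lambda\ge1$ set
$$R(u)=R^0(u)-\sum_{j=1}^nb_jW\Big(\frac u{j\Lambda}\Big).$$
The odd moments of orders up to $2n-1$ vanish if
$$\sum_{j=1}^nb_jj^{2i}=\Lambda^{-2i}\,\frac{\int u^{2i-1}R^0(u)\,du}{\int u^{2i-1}W(u)\,du},\qquad i=1,\dots,n.$$
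This Vandermonde system has a solution with $b_j=O(\Lambda^{-2})$. The function $G(u)=u-R(u)$ is as required once $\Lambda$ is large. □

**Proposition 3.2.** *Under the assumptions of Theorem 1.7, $\|I_4\|_q\le C\mathcal E(\chi)\log m$ on $U_1$.*

*Proof.* Since $R$ is odd, bounded and Lipschitz, $|R_s(v)|\le C\min\{|v|,1\}$ for all $s\ge0$. The bound $\|R_s\|_\infty\le Cs^{1-2\nu}$ extends to $0<s<1$ because $\nu\ge\frac12$. Differentiating $R_s=R_{s/\sqrt2}*\varphi_{s/\sqrt2}$ gives $\|R_s'\|_\infty\le Cs^{-2\nu}$. Hence also $|R_s(v)|\le Cs^{-2\nu}\min\{|v|,s\}$.

The coefficients $h_i$ of $I_4$ therefore satisfy
$$|h_i|\le C\min\{|d_i|,\gamma/\sigma_i\},\tag{11}$$
$$|h_i|\le C(\mu/\sigma_i)^\nu\min\{|d_i|,(m\sigma_i)^{-1/2}\}\qquad\text{if }\tau>0.\tag{12}$$
By (11) and (6), the indices with $\sigma_i\le\mu$ contribute at most $CN^{-B/2}$. This is at most $C\mathcal E(\chi)$ because $\chi\le B$.

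To the other indices we apply (7) with $t_1=\mu$. Write $t=J^{-\alpha}$, so that $J\le N$. The block $t/2<\sigma_i\le t$ has at most $CJ$ indices, and on it $\sum d_i^2\le Ct^{2r}$.

Let $\tau=0$, and put
$$l_*=(mN^\alpha)^{1/(A+\alpha+1)}=k\,(N/k)^{\alpha/(A+\alpha+1)}.\tag{13}$$
By (11), the block contributes at most
$$CJ^{-B/2}\min\{1,(J/l_*)^{(A+\alpha+1)/2}\}\le Cl_*^{-B/2}=C\mathcal E(\chi_0).$$

Let $\tau>0$. By (12), the block contributes at most
$$C(J/N)^{\chi/2}J^{-B/2}\min\{1,(J/k)^{(A+1)/2}\}.$$
Since $0\le B-\chi\le A+1$, this is largest at $J=k$, where it equals $C\mathcal E(\chi)$. □

The next lemma shows that shrinkage rules cannot go beyond qualification $\frac32$.

**Lemma 3.3.** *For every shrinkage rule, $0\le R_s(v)/v\le1$ for all $s>0$ and $v\ne0$. If $G\in\mathcal G_\nu$, $\bar s\ge\max\{s,1\}$ and $0<|v|\le\Lambda s$, then*
$$R_s(v)/v\ge c\,e^{-\Lambda^2/2}\,\bar s^{-2\nu}$$
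*with an absolute constant $c>0$.*

*Proof.* Let $F$ be odd, of at most linear growth, and nonnegative on $(0,\infty)$. Shifting the Gaussian measure gives
$$\frac{\mathbb EF(v+s\xi)}v=e^{-v^2/(2s^2)}\,\mathbb E\Big[F(s\xi)\frac{\sinh(v\xi/s)}v\Big]\ge e^{-v^2/(2s^2)}\,\mathbb E\Big[\xi^2\,\frac{F(s\xi)}{s\xi}\Big]\ge0.$$
Taking $F=R$ and $F=G$ proves the first claim.

The ratio $R(u)/u$ is nonincreasing in $|u|$ and equals $1$ for $0<|u|\le1$. Restricting the expectation to $|\xi|\le1/\bar s$, or to $|\xi|\le1$, we get
$$\mathbb E\Big[\xi^2\frac{R(s\xi)}{s\xi}\Big]\ge\mathbb E\Big[\xi^2\frac{R(\bar s\xi)}{\bar s\xi}\Big]\ge c\max\Big\{\bar s^{-3},\frac{R(\bar s)}{\bar s}\Big\}\ge c\,\bar s^{-2\nu}.\qquad\square$$

### 3.2 Empirical features of the periodic kernel

In this subsection $K$ is the kernel (2). Then $Le_n=\omega_ne_n$ and $\|\sum a_ne_n\|_K^2=\sum|a_n|^2/\omega_n$. We show that every empirical feature has a small absolute sum of Fourier coefficients on each frequency band below $J_0$.

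**Proposition 3.4.** *There is a set $U_2\subset U_1$ of measure at least $1-2m^{-2}$ on which every empirical feature $\psi=\sum a_ne_n$ satisfies*
$$\Sigma_l:=\sum_{l<|n|<3l}|a_n|\le Cl^{-\alpha/2}\qquad\text{for all integers }1\le l\le J_0/6.$$

*Proof.* Let $T\psi=\sigma\psi$. For $l<|n|<3l$ we have $2t_0\le\omega_n\le l^{-\alpha}$.

*Case $\sigma<t_0$.* Since $(L-\sigma)\psi=(L-T)\psi$, the bounds (4) and (5) give
$$\sum_n\frac{|a_n|^2(\omega_n-\sigma)^2}{\omega_n(\omega_n+t_0)}\le Cm^{-1/2}\langle(L+t_0)\psi,\psi\rangle_K\le Cm^{-1/2}t_0.$$
For $l<|n|<3l$, the factor multiplying $|a_n|^2$ is at least $1/6$. By the Cauchy–Schwarz inequality, $\Sigma_l^2\le Clm^{-1/2}t_0\le Cl^{-\alpha}$.

*Case $\sigma\ge t_0$.* Put $Z_n=\frac1m\sum_je_n(x_j)$ and $H=\lceil m^{(\alpha+1)/(\alpha-1)}\rceil$. By Hoeffding's inequality, outside a set of measure $m^{-2}$,
$$|Z_n|\le\epsilon:=C\sqrt{\log m/m},\qquad1\le|n|\le2H.$$
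This defines $U_2$. Since $\|\psi\|_K=1$,
$$\sum_{|n|>H}|a_n|\le\Big(\sum_{|n|>H}\omega_n\Big)^{1/2}\le\sqrt{t_0/m}\le\epsilon\sqrt\sigma.$$
Put $Q=\sqrt\sigma+\sum_n|a_n|$, which is finite. The eigenvalue equation reads $(\sigma-\omega_n)a_n=\omega_n\sum_{n'\ne n}Z_{n'-n}a_{n'}$. Hence
$$|\sigma-\omega_n|\,|a_n|\le\omega_n\epsilon Q,\qquad|n|\le H.\tag{14}$$

Write $\sigma=J^{-\alpha}$, so that $J\le J_0$. At most four indices satisfy $|1+|n|-J|<1$, and for these $|a_n|\le\sqrt{\omega_n}\le2^{\alpha/2}\sqrt\sigma$. For the other indices,
$$\frac{\omega_n}{|\sigma-\omega_n|}=\frac1{|((1+|n|)/J)^\alpha-1|}\le\begin{cases}J/|1+|n|-J|,&1+|n|\le2J,\\2\big(J/(1+|n|)\big)^\alpha,&1+|n|>2J.\end{cases}$$
These bounds sum to at most $CJ_0\log m$. So (14) gives
$$Q\le C\sqrt\sigma+C\epsilon J_0(\log m)\,Q.$$
As $\epsilon J_0\log m\to0$, we conclude that $Q\le C\sqrt\sigma$.

If $J\ge l/2$, then $\Sigma_l\le Q\le Cl^{-\alpha/2}$. If $J<l/2$, then $\omega_n\le\sigma/2$ on the band. There (14) gives $|a_n|\le C\epsilon\omega_n/\sqrt\sigma\le C\epsilon l^{-\alpha/2}$, and we finish by noting that $l\epsilon\le1$. □

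Our regression functions are built from a modulated Fejér kernel. For a small constant $c_0>0$, set
$$F_l(x)=2\cos(2lx)\sum_{|n|<l}\Big(1-\frac{|n|}l\Big)e_n(x),\qquad\eta=c_0l^{-(A+1)/2},\qquad f_l=\eta\,l^\alpha LF_l.$$

**Proposition 3.5.** *Let $l\le m^{1/A+o(1)}$ be a positive integer. If $c_0$ is small enough, the following statements hold.*

*(a) $f_l$ satisfies (1), $\|f_l\|_\infty\le M/2$, $\|f_l\|_2^2\le4l\eta^2$ and $\|f_l\|_K^2\ge3^{-\alpha}\eta^2l^{\alpha+1}$.*

*(b) If $h\in\mathcal H_K$, $\vartheta>0$ and $\langle h,f_l\rangle_K\ge\vartheta\|f_l\|_K^2$, then $\|h\|_q\ge\frac12\,3^{-\alpha}c_0\,\vartheta\,l^{-B/2}$.*

*(c) On a set $U_3\subset U_2$ of measure tending to one, the coefficients $d_i=\langle f_l,\psi_i\rangle_K$ satisfy*
$$|d_i|\le C\eta l^{\alpha/2},\qquad\sigma_i|d_i|\le C\eta l^{-\alpha/2},\qquad\forall i,$$
*with $C$ independent of $c_0$.*

*Proof.* The Fourier coefficients of $F_l$ lie in $[0,1]$, vanish outside $l<|n|<3l$, and sum to $2l$. Their squares therefore sum to at least $l$. On this band $(3l)^{-\alpha}\le\omega_n\le l^{-\alpha}$, so the Fourier coefficients of $f_l$ lie in $[0,\eta]$. Thus $\|L^{-r}f_l\|_K^2\le4l\eta^2(3l)^A=4\cdot3^Ac_0^2$ and $\|f_l\|_\infty\le4l\eta\le4c_0$. The other two bounds in (a) follow from Parseval's identity.

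We have $\|F_l\|_1\le2$ and $\|F_l\|_\infty\le2l$. By Hölder's inequality,
$$\langle h,f_l\rangle_K=\eta l^\alpha\int hF_l\,d\rho_X\le2\eta l^{\alpha+1/q}\|h\|_q.$$
Together with (a), this proves (b).

The same identity with $h=\psi_i$ gives $|d_i|\le\eta l^\alpha\Sigma_l$. Also,
$$\sigma_i|d_i|\le\Big|\int f_l\psi_i\,d\rho_X\Big|+\|(T-L)f_l\|_K\le\eta\Sigma_l+\|(T-L)f_l\|_K.$$
Now $\mathbb E\|(T-L)f_l\|_K^2\le4\kappa^2l\eta^2/m$, and $l^{\alpha+1}/m\to0$ because $A>\alpha+1$. By Markov's inequality, $\|(T-L)f_l\|_K\le\eta l^{-\alpha/2}$ with probability tending to one. Proposition 3.4 now gives (c). □

## 4 Proof of the Main Results

*Proof of Theorem 1.7.* Combine Propositions 2.3, 2.4 and 3.2, using $N^{-B/2}\le\mathcal E(\chi)$. The exceptional events have total probability at most $3m^{-2}$. □

For the kernel (2), the $i$th eigenvalue of $L$ is at least $i^{-\alpha}$. By (5) and the min–max principle, on $U_1$,
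$$\sigma_i\ge\tfrac12(i^{-\alpha}-t_0)\ge c\mu,\qquad i\le\lceil20N\rceil.\tag{15}$$

*Proof of Theorem 1.5.* First let $\tau>0$. Take $l=\lceil k\rceil$ and $f=f_l$, and let $y=f(x)$ almost surely. Condition on $\mathbf x\in U_3$.

By (8), the $w_i$ with $\sigma_i>0$ are independent with laws $N(\sigma_id_i,\tau^2\sigma_i/m)$. Multiplying the two bounds in Proposition 3.5(c) gives $\sigma_id_i^2\le C\eta^2\le C/m$. So for a constant $\Lambda$,
$$|\sigma_id_i|\le\Lambda\tau\sqrt{\sigma_i/m},\qquad\forall i.\tag{16}$$

*Step 1: sparsity forces a large threshold.* Put $\gamma_0=c_1\sqrt{\mu/m}$ with $c_1$ small. By (15), each of the first $\lceil4N\rceil$ variables $|w_i|$ exceeds $\gamma_0$ with probability at least $1/2$. By independence, $S(\gamma_0)>N$ with probability tending to one. On this event, $S(\gamma)\le N$ implies $\gamma>\gamma_0$.

*Step 2: a uniform deviation bound.* For $\sigma>0$ and $t\ge\gamma_0$, define
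$$Z(\sigma,t)=\sum_{i:\,\sigma_i\ge\sigma}\frac{d_iw_i}{\sigma_i}\mathbf 1\{|w_i|>t\},\qquad\Delta=\sup_{\sigma,t}|Z(\sigma,t)-\mathbb EZ(\sigma,t)|.$$
Let $Y_i=d_iw_i\sigma_i^{-1}\mathbf 1\{|w_i|>\gamma_0\}$ for $\sigma_i>0$. By (16),
$$\mathbb EY_i^2\le\frac{d_i^2}{\sigma_i^2}\min\Big\{\mathbb Ew_i^2,\frac{\mathbb Ew_i^4}{\gamma_0^2}\Big\}\le\frac{Cd_i^2}{m(\sigma_i+\mu)}.$$
From (5) and Proposition 3.5(a) we then get
$$\sum_i\mathbb EY_i^2\le\frac Cm\langle(L+\mu)^{-1}f,f\rangle_K\le\frac{Cl^\alpha}m\|f\|_K^2\le\frac Ck\|f\|_K^4.$$

Symmetrize the sum defining $Z$ with independent random signs. Given the $w_i$, the supremum runs over at most $(m+1)^2$ subsets of the $Y_i$. The maximal inequality for Rademacher sums gives
$$\mathbb E\Delta\le C\sqrt{\log m}\,\Big(\sum_i\mathbb EY_i^2\Big)^{1/2}\le C\sqrt{\frac{\log m}k}\,\|f\|_K^2.$$
Since $N/k\le k^{1/A+o(1)}$ and $2\alpha\nu<A$, the right side is $o\big((k/N)^{\alpha\nu}\|f\|_K^2\big)$. By Markov's inequality, so is $\Delta$ with probability tending to one.

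*Step 3: every algorithm is a mixture.* Take any monotone filter, any $\lambda$, any $G\in\mathcal G_\nu$ and any $\gamma\ge\gamma_0$. By monotonicity there are positive measures $\pi_g$ and $\pi_G$, each of mass at most one, such that
$$\sigma_ig_\lambda(\sigma_i)=\pi_g((0,\sigma_i])\quad(\sigma_i>0),\qquad G(u)=u\,\pi_G([1,|u|)).$$
Therefore
$$\langle f_{\mathbf z},f\rangle_K=\iint Z(\sigma,\gamma t)\,d\pi_g(\sigma)\,d\pi_G(t).$$
Replacing $Z$ by the deterministic function $\mathbb EZ$ changes this integral by at most $\Delta$.

Define $v_i$ and $s_i$ by (10) with $\tau_i=\tau$. Put $\varrho_i=R_{s_i}(v_i)/v_i$, and $\varrho_i=1$ when $v_i=0$. Then $\varrho_i\in[0,1]$ by Lemma 3.3, and the integral of $\mathbb EZ$ equals $\sum_i\sigma_ig_\lambda(\sigma_i)d_i^2(1-\varrho_i)$. Since $\sigma_ig_\lambda(\sigma_i)\le1$, we obtain
$$\langle f-f_{\mathbf z},f\rangle_K\ge\sum_i\varrho_id_i^2-\Delta.\tag{17}$$

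*Step 4: the bias.* If $\sigma_i\le4l^{-\alpha}$, then $s_i\le C(N/k)^{\alpha/2}$. By (16) and Lemma 3.3, $\varrho_i\ge c(k/N)^{\alpha\nu}$ for these indices. They carry at least half of $\|f\|_K^2$, because (5) gives
$$\sum_{\sigma_i>4l^{-\alpha}}d_i^2\le\frac{l^\alpha}4\langle Tf,f\rangle_K\le\frac{l^\alpha}4\Big(\frac32l^{-\alpha}+\frac{t_0}2\Big)\|f\|_K^2\le\frac12\|f\|_K^2.$$
On the events of Steps 1 and 2, the right side of (17) is thus at least $c(k/N)^{\alpha\nu}\|f\|_K^2$. These events and the constant $c$ do not depend on the filter, $\lambda$, $G$ or $\gamma$. Proposition 3.5(b) completes the proof for $\tau>0$.

Now let $\tau=0$, and put $\delta_m=M/(4\sqrt{\log m})$. Consider the outputs $y_j=\delta_m(f(x_j)+\xi_j)$. Multiplying the outputs and $\gamma$ by $\delta_m$ multiplies $f_{\mathbf z}$ by $\delta_m$ and leaves the number of passing features unchanged. So the case $\tau=1$ gives the lower bound $c\,\delta_m\mathcal E(2\alpha\nu)$ for these outputs.

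Conditioning each $\xi_j$ on $|\xi_j|\le2\sqrt{\log m}$ changes the law of the sample by at most $2/m$ in total variation. The conditioned model has $|y|\le M$ and regression function $\delta_mf$, so it belongs to $\mathcal P$. □

*Proof of Theorem 1.6.* First let $y=\pm M$ with equal probabilities, independently of $x$. In (8) we then have $\mathbb E\zeta_i^2=M^2$ and $\mathbb E\zeta_i^4\le3M^4$. The Paley–Zygmund inequality gives $\mathbb P(|\zeta_i|>M/2)\ge3/16$.

Put $n=\lceil20N\rceil$, and suppose that $\gamma\le c_2\sqrt{\mu/m}$ with $c_2$ small. By (15), the expected number of indices $i\le n$ passing the threshold is at least $(3/16-o(1))n$. By the sparsity hypothesis, it is at most $N+n/10\le0.15n$. This contradiction shows that $\gamma>c_2\sqrt{\mu/m}$.

Now take $l=\lceil l_*\rceil$ with $l_*$ from (13), and let $y=f_l(x)$. On $U_3$, Proposition 3.5(c) gives
$$|w_i|=\sigma_i|d_i|\le Cc_0\,l^{-(A+\alpha+1)/2}\le Cc_0\sqrt{\mu/m}.$$
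For small $c_0$ this is below $\gamma$ for every $i$, so $f_{\mathbf z}=0$. Proposition 3.5(b) with $h=f_l$ gives $\|f_l\|_q\ge cl^{-B/2}\ge c\,\mathcal E(\chi_0)$. □

*Proof of Theorem 1.4.* Take $N=p$. Then $N/k=k^{1/A}$ and $\sqrt{N/m}=m^{-\theta}=k^{-(A-1/A)/2}$. Hence $\mathcal E(\chi)\le m^{-\theta}$ if and only if
$$\frac2q\ge\frac{A-1-\chi}A.\tag{18}$$
If (18) fails, then $\mathcal E(\chi)$ exceeds $m^{-\theta}$ by a power of $m$, and this remains true for $N=m^{1/A+o(1)}$.

For $\chi=\chi_0$, the identity $A(A+\alpha+1)+\alpha=(A+1)(A+\alpha)$ turns (18) into $2/q\ge(A-1)/(A+\alpha)$. Part (a) follows from Theorem 1.6 and from Theorem 1.7 with the Tikhonov filter.

Inequality (18) always holds for $\chi=B$. So Theorem 1.7 and Lemma 3.1 give attainability in (b). If the inequality in (b) fails, then $2\alpha\nu<A-1$, which implies $\nu<r+\frac12$. Theorem 1.5 then shows that $q$ is not attainable for any rule in $\mathcal G_\nu$.

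For (c), choose $n$ in Lemma 3.1 with $\alpha(2n+3)\ge A-1$, and apply Theorem 1.7 with $q=\infty$. □

**Remark 4.1.** No method improves the exponent $\theta$ in (c), by the classical two-point argument [17, Chapter 2]. Take outputs $\pm M$ with regression function $0$ or $f_l$, where $l=\lceil p\rceil$. The Kullback–Leibler divergence between the two sample laws is at most $m\|f_l\|_2^2/M^2\le4c_0^2/M^2$. On the other hand, $\|f_l\|_\infty\ge cm^{-\theta}$ by Proposition 3.5(b).
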